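# Recovery Time Bounds for Adaptive Control of Non-Expansive Stochastic Linear Systems with Input Constraints: The Excess-Time Exponent Is 4/5 − Θ(1/n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly an unknown, reachable, $n$-dimensional linear system with $\|A\|\le1$ and bounded inputs can recover from a distant initial state $x_0$ under noise. A controller that knows the system exceeds the noise-free minimum time by $O(|x_0|^{1/2})$. We show that learning costs much more. Under Gaussian noise and for $n=4d+2\ge10$, every policy has excess-time exponent at least $4/5-2/(5d)$ on a Baire-generic single-input rotation. Conversely, for sub-Gaussian noise we construct a policy with exponent $4/5-1/(25n+20)$, up to logarithms. It uses a prescribed confidence level and bounds on the noise level, input gain and reachability. The optimal exponent is therefore $4/5-\Theta(1/n)$.

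## I. Introduction

A saturated actuator removes a large deviation at a limited speed. The main measure of transient performance is then the time taken to return to a neighbourhood of the origin. When the model is unknown, part of this time is lost to learning, and it is natural to ask how much.

For known Lyapunov stable, stabilizable systems, bounded inputs achieve mean square boundedness [5], [6]. For known oscillators, asymptotically time-optimal feedback is developed in [7]. For unknown systems, Siriya, Zhu, Nešić and Pu treated the scalar case [2] and then reachable systems with $\|A\|\le1$ [1]. Their high probability bound falls linearly in time, and reaches its steady level after $O(|x_0|)$ steps. Later work gives a nonlinear framework [3] and a predictive controller [4]. To our knowledge, none of these adaptive results is compared with the minimum time, and no lower bound on the excess is available. The excess of the scheme in [1] is linear in $|x_0|$ even for $A=B=1$, since a fixed share of the input is reserved for excitation. Online linear quadratic control, where the optimal regret is of order $\sqrt T$ [8], might suggest that $\sqrt{|x_0|}$ is attainable.

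We make two contributions.

Firstly, we prove a lower bound whose exponent tends to $4/5$ with the dimension. It holds on fixed plants, so system-dependent constants cannot absorb it. The exponent has a simple origin. After $H$ steps, a mode of amplitude $H$ reveals its frequency to accuracy $H^{-3/2}$. If that mode is later driven to amplitude $N$ for $N$ steps, this error moves the endpoint by $N^2H^{-3/2}$, which equals $H$ at $H=N^{4/5}$. We construct plants on which so small a change reverses the correct initial decision.

Secondly, we give a policy whose exponent is below $4/5$ by order $1/n$, given bounds on the noise level, input gain and reachability. Its main feature is that it averages the estimated optimal plan over almost-periods of the estimated dynamics.

Several tools are standard: two-point testing [9], the separation argument of time-optimal control [10], exponential drift [11], and pigeonhole and Baire category arguments. Designing probing inputs from the current estimate follows [12], and the terminal saturated deadbeat law is that of [1]. The role of information gathered before commitment is studied for safety constraints in [13].

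*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $G^\dagger$ for the pseudoinverse. Let $\operatorname{sat}(v)=v/\max\{1,|v|\}$ and $\operatorname{sgn}0=0$. A set is *residual* if it contains a countable intersection of dense open sets. Unnumbered constants $c,C>0$ may change between occurrences.

## II. Problem Setup

The plant is
$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_0=x_0,\qquad |U_t|\le1, \tag{1}$$
with $X_t\in\mathbb R^n$, $U_t\in\mathbb R^m$ and unknown $\theta=(A,B)$. Any other input bound can be absorbed into $B$. A *policy* chooses $U_t$ measurably from the observed history and an independent random seed.

**Assumption 1.** The $W_t$ are i.i.d., and $\mathbb E e^{\langle v,W_t\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$, where $\sigma>0$.

**Assumption 2.** The parameter belongs to the class $\Theta$ defined by
$$\|A\|\le1,\qquad \|B\|\le b,\qquad \mathcal R\mathcal R^\top\succeq\mu^2I,$$
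where $\mathcal R=[B,AB,\dots,A^{\kappa-1}B]$, $\kappa\le n$ and $0<\mu\le1$.

A *plan* is a finite sequence of admissible inputs, and its *endpoint* is the state it reaches without noise. Let $T_\theta(x)$ be the least length of a plan from $x$ with endpoint $0$.

A block of $\kappa$ inputs can add any vector of norm at most $\mu$ to the free response. Applying the optimal plan for $x$ and then removing what remains of $y$ therefore gives
$$T_\theta(x+y)\le T_\theta(x)+\kappa\lceil|y|/\mu\rceil. \tag{2}$$

*Remark 1.* The time $T_\theta(x_0)$ is the right benchmark. The accumulated noise at time $t$ is $O(\sqrt t)$ with high probability. By (2), no policy recovers before $T_\theta(x_0)-O(|x_0|^{1/2})$. A controller that knows $\theta$ recovers by $T_\theta(x_0)+O(|x_0|^{1/2})$, using the optimal plan followed by Lemma 3 below.

**Definition 1.** An exponent $a>0$ is *achievable in dimension $n$* if, under standard Gaussian noise, every class $\Theta$ with state dimension $n$ admits a policy with the following property. For each $\theta\in\Theta$ there is $C_\theta$ such that
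$$\mathbb P_\theta(|X_t|\le C_\theta)\ge2/3\quad\text{for all }x_0\text{ and all }t\ge T_\theta(x_0)+C_\theta(1+|x_0|)^a.$$
Let $a_n^*$ be the infimum of the achievable exponents.

We will bound $a_n^*$ in terms of
$$\underline a_d=\frac45-\frac2{5d},\qquad \bar a_n=\frac{4n+3}{5n+4}=\frac45-\frac1{25n+20}.$$

## III. Method and Main Results

As in [1], the policy acts on the sub-sampled states $Y_\tau=X_{\kappa\tau}$, which satisfy
$$Y_{\tau+1}=FY_\tau+GV_\tau+\Xi_\tau,\qquad F=A^\kappa,\quad G=\mathcal R.$$
The $\Xi_\tau$ are i.i.d. and $\kappa\sigma^2$-sub-Gaussian. The input $V_\tau$ lies in the product $\mathcal U$ of $\kappa$ unit balls. This set is compact and convex, and contains the unit ball of $\mathbb R^{\kappa m}$. Write $\vartheta=[F,G]$.

Given $\delta\in(0,1/2)$, set
$$R=\max\{|x_0|,C_0'\ln^{101}(1/\delta)\},\qquad K=\lceil C_0\ln(R/\delta)\rceil,\qquad h=R^{\bar a_n}.$$
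Here $C_0$ is large in terms of $\Theta$ and $\sigma$, and $C_0'$ is then large enough that $R\ge K^{100}$. Let $\mathcal N$ be an $R^{-2}$-net within the set of sub-sampled models of $\Theta$, with $|\mathcal N|\le R^C$. The current estimate is $\hat\vartheta=[\hat F,\hat G]\in\mathcal N$.

**Probing.** The probe at scale $\ell\in\{1,2,4,\dots\}$ concatenates the following bursts. Each copy is multiplied by an independent uniform sign.

1. For each standard basis vector $v\in\mathbb R^{\kappa m}$, take $K^8\ell$ copies of the two-step sequence $(v,0)$.
2. For each $r\in\{2,4,8,\dots,\ell\}$ and each standard basis vector $w\in\mathbb R^n$, take $K^8\ell/r$ copies of $(\mu\hat G^\dagger\hat F^sw)_{s=0}^r$.

All entries lie in $\mathcal U$, and no estimate is needed when $\ell=1$. The total length is $t_\ell\asymp K^8\ell(1+\log_2\ell)$.

**Planning.** Fix a state $x$, an integer $t\ge1$ and $\eta\in(0,1]$. Let $\hat N$ be the least $N\ge0$ for which some plan of length $N$ from $x$ has endpoint of norm at most $\eta(N+t)$ under $\hat\vartheta$. Let $\hat u$ be such a plan.

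When $\hat N>t$, put $g=\eta^{1/(n+1)}$ and define a plan $u$ of length $t$ as follows.

- If $(g/3)^n\hat N<4t$, take the first $t$ entries of $\hat u$.
- Otherwise, choose $\mathcal I\subseteq\{0,\dots,\hat N-t\}$ with
$$|\mathcal I|\ge\tfrac12(g/3)^n\hat N\ge2t,\qquad \|\hat F^i-\hat F^j\|\le2g\quad(i,j\in\mathcal I). \tag{3}$$
With $i_*=\max\mathcal I$, set
$$u_s=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\hat u_{s+i_*-i},\qquad 0\le s<t. \tag{4}$$

The set $\mathcal I$ exists by the pigeonhole principle. Indeed, by Cayley–Hamilton, the powers of $\hat F$ lie in the unit ball of a normed space of dimension at most $n$. That ball is covered by at most $(3/g)^n$ balls of radius $g$.

> **Algorithm 1.** For $\ell=1,2,4,\dots$, breaking ties measurably:
> 1. If $\ell\le h$, set $u=0$. Otherwise, plan from the current state with $t=t_\ell$ and $\eta=R/(h\sqrt\ell)\le1$.
> 2. If $\ell>h$ and $\hat N\le t_\ell$, leave the loop: apply $\hat u$, and then use $V_\tau=\operatorname{sat}(-\hat G^\dagger\hat FY_\tau)$ forever.
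> 3. Apply $(1-\alpha_\ell)u+\alpha_\ell\cdot\text{probe}$ for $t_\ell$ steps, where $\alpha_\ell=\min\{1,h/\ell\}$.
> 4. Replace $\hat\vartheta$ by the least squares fit over $\mathcal N$ to the data of this epoch.

We now state the results. The first applies to every policy.

**Theorem 1.** Let $d\ge2$, $n=4d+2$, $m=1$ and $0<a<\underline a_d$. Let the $W_t$ be i.i.d. centred Gaussian with covariance $\sigma^2I$. For every policy, there is a residual set of reachable $\theta\in SO(n)\times\mathbb R^n$, each of which has arbitrarily large initial states $x_0$ satisfying
$$\mathbb P_\theta\big(|X_t|\ge|x_0|^a\text{ for all }0\le t\le T_\theta(x_0)+|x_0|^a\big)>1/3. \tag{5}$$

**Theorem 2.** Under Assumptions 1 and 2, there is $C=C(\Theta,\sigma)$ such that the following holds for all $x_0$ and $\delta\in(0,1/2)$. With $r_0=|x_0|+2$, Algorithm 1 satisfies
$$\mathbb P_\theta\big(|X_t|\le C\ln(1/\delta)\big)\ge1-\delta\quad\text{for every }t\ge T_\theta(x_0)+Cr_0^{\bar a_n}\ln^C(r_0/\delta).$$

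**Corollary 1.** For $n\ge10$,
$$\frac45-\frac8{5(n-5)}\le a_n^*\le\frac45-\frac1{25n+20}.$$

Thus the linear excess in [1] can be made sublinear, but $4/5$ is the best exponent valid in all dimensions.

*Remark 2.* Theorem 2 needs neither the large-saturation assumption nor the small-ball assumption of [1]. Unlike the scheme of [1], however, Algorithm 1 uses $\delta,\sigma,\mu$ and $b$. We make no claim of computational efficiency. Genericity in Theorem 1 is topological, and the theorem says nothing about almost every plant.

## IV. Proof of Main Results

Section IV-A constructs two plants that need different early inputs, and deduces Theorem 1. Section IV-B bounds the estimation error. Section IV-C converts that error into lost time, and proves Theorem 2 and Corollary 1.

### A. Lower Bound

Symbols introduced in this subsection are local to it.

Let $(A,B)\in SO(n)\times\mathbb R^n$ be reachable, with $n=4d+2$. The eigenvalues of $A$ are simple. Since $\pm1$ have even multiplicity, neither occurs. Hence $\mathbb R^n$ splits into $2d+1$ orthogonal invariant planes, and $B$ has a nonzero component in each. Identify each plane with $\mathbb C$ so that this component is $1$. Each coordinate then obeys
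$$z(t+1)=\lambda z(t)+U_t+\text{noise},\qquad|\lambda|=1.$$
Changing the multipliers $\lambda$ on the unit circle keeps $A$ in $SO(n)$.

Label the coordinates $z_0$ and $z_j,z_j'$ for $1\le j\le d$. Call a reachable plant *commensurate* if their multipliers are $\rho_0$ and $\omega_j,\omega_j\rho_j$, where the $\rho_j$ are $P$th roots of unity, the $\omega_j$ are $Q$th roots of unity, and $P,Q$ are distinct odd primes. Reachability implies that every $\rho_j\ne1$ and that the numbers $1,\omega_j,\bar\omega_j$ are all distinct. As $P$ and $Q$ are coprime,
$$1,\ \omega_1^{\pm P},\dots,\omega_d^{\pm P}\quad\text{are distinct}. \tag{6}$$
Reachable plants form a dense open set. Taking $P,Q$ large shows that commensurate plants are dense.

**Proposition 1.** Let $\theta^\circ$ be commensurate, with $d$ and the noise as in Theorem 1. There is $c>0$ such that, for all large $N$, there are $\theta_0,\theta_1\in SO(n)\times\mathbb R^n$ and $x_0$ with the following properties. Both plants tend to $\theta^\circ$ as $N\to\infty$, we have $|x_0|\asymp N$, and every policy satisfies
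$$\max_{i\in\{0,1\}}\mathbb P_{\theta_i}\big(|X_t|\ge cN^{\underline a_d}\text{ for all }t\le T_{\theta_i}(x_0)+cN^{\underline a_d}\big)\ge2/5.$$

In the construction, removing $z_0$ occupies the actuator except at every $P$th step. Under $\theta_0$, the small modes can only be removed by diverting some of that effort. This is cheapest while $d$ slowly turning phases are aligned, which happens only at the start. Under $\theta_1$, the idle steps suffice, so diverted effort is wasted.

*Proof.* **Step 1: The plants.** Set $L=4PQ$ and
$$M=\lfloor\epsilon N^{4/5}\rfloor,\qquad H=C_1M,\qquad \zeta=C_2M/N^2,$$
$$q=(2N/H)^{1/d},\qquad \nu_j=\frac\pi{LHq^j},\qquad\lambda_j=\omega_je^{\mathrm i\nu_j}.$$
The integer $C_1\ge L$ and the constant $C_2$ will be chosen large in terms of $\theta^\circ$. Then $\epsilon$ is chosen small, and finally $N$ large.

Give $\theta_0$ the multipliers $\rho_0,\lambda_j,\lambda_j\rho_j$. Give $\theta_1$ the multipliers $\rho_0,\lambda_j,\lambda_j\rho_je^{\mathrm i\zeta}$. Both keep the input vector of $\theta^\circ$.

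Write $v_s=U_{s-1}$. For a coordinate with multiplier $\lambda$, define
$$\tilde z(t)=z(0)+\sum_{s=1}^t\lambda^{-s}v_s.$$
The difference $\lambda^{-t}z(t)-\tilde z(t)$ is a Gaussian random walk. By Kolmogorov's inequality, under either plant, with probability at least $0.99$,
$$|z(t)|\ge|\tilde z(t)|-C\sqrt N\quad\text{for all coordinates and all }t\le2N. \tag{7}$$

Let $\phi_s=\operatorname{Im}\rho_0^{-s}$, which vanishes exactly when $P\mid s$. Let $\bar\phi$ be the mean of $|\phi_s|$ over a period. Choose $s_0\in\{1,\dots,P-1\}$ attaining
$$\Lambda=\max_{1\le s<P}\frac{\sum_{j=1}^d|1-\rho_j^{-s}|}{|\phi_s|},$$
and put
$$\mathcal J=\{s_0+kPQ:0\le k<M\}\subseteq[1,H],\qquad D=M|\phi_{s_0}|.$$

Define a plan of length $N$ by $v_s^*=0$ on $\mathcal J$ and $v_s^*=-\operatorname{sgn}\phi_s$ elsewhere. Let $x_0$ be the state that this plan steers to zero under $\theta_0$. Thus $T_{\theta_0}(x_0)\le N$.

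By (6), the multipliers $\lambda$ of $z_j,z_j'$ have $\lambda^P$ bounded away from $1$. Summing a bounded $P$-periodic sequence against $\lambda^{-s}$ therefore gives $O(1)$. Also, $\operatorname{Re}(\rho_0^{-s})\operatorname{sgn}\phi_s$ is odd in $s$, so it sums to zero over a period. It follows that
$$\operatorname{Im}z_0(0)=\sum_{s=1}^N|\phi_s|-D,\qquad \operatorname{Re}z_0(0),\ z_j(0),\ z_j'(0)=O(M). \tag{8}$$
In particular, $|x_0|\asymp N$.

**Step 2: The phases align only at the start.** Choose $|w_j|=1$ such that $w_j\omega_j^{-s_0}(1-\rho_j^{-s_0})\operatorname{sgn}\phi_{s_0}$ is real and positive. Define
$$f_s=\Lambda^{-1}\sum_{j=1}^d\operatorname{Re}\big[w_j\lambda_j^{-s}(1-\rho_j^{-s})\big].$$
We claim that, with $g=c_0q^{-2}$ and $c_0>0$ depending only on $\theta^\circ$,
$$\begin{aligned}
|f_s|&\le|\phi_s| &&\text{for all }s,\\
|f_s|&\le(1-g)|\phi_s| &&\text{for }H<s\le2N,\\
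f_s/\phi_s&\ge1-g/2 &&\text{for }s\in\mathcal J.
\end{aligned}\tag{9}$$

If $P\mid s$, then $f_s=\phi_s=0$, so assume $P\nmid s$. The first line follows from the definition of $\Lambda$.

For the second line, choose $j$ with $Hq^{j-1}<s\le Hq^j$. Then $\pi/(Lq)<\nu_js\le\pi/L$. The argument of $w_j\omega_j^{-s}(1-\rho_j^{-s})$ is a multiple of $2\pi/L$, as is $\pi$. Hence the argument of the $j$th bracket is at least $\pi/(Lq)$ away from $\pi\mathbb Z$, and
$$|f_s|\le|\phi_s|-\Lambda^{-1}|1-\rho_j^{-s}|\Big(1-\cos\frac\pi{Lq}\Big)\le(1-c_0q^{-2})|\phi_s|.$$

For $s\in\mathcal J$, the ratio $f_s/\phi_s$ is a convex combination of the numbers $\cos(\nu_js)$, and $\nu_js\le\pi/(4C_1q)$. The third line follows for large $C_1$.

Since $d\ge2$, we also have
$$gD\asymp M(M/N)^{2/d}\asymp N^{\underline a_d},\qquad\sqrt N=o(gD). \tag{10}$$

**Step 3: A faster plan under $\theta_1$.** For arbitrary inputs, let $r_s=1+v_s\operatorname{sgn}\phi_s\ge0$. By (8), under either plant,
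$$\operatorname{Im}\tilde z_0(t)=\sum_{s\le t}|\phi_s|r_s+\bar\phi(N_1-t)+O(1), \tag{11}$$
where $N_1$ is a multiple of $2P$ nearest to $N-D/\bar\phi$. We show that
$$T_{\theta_1}(x_0)\le N_1+O(M^2/N). \tag{12}$$

First take $v_s=-\operatorname{sgn}\phi_s$ for $s\le N_1$. Let $\xi_0,\xi_j,\xi_j'$ be the resulting values of $\tilde z_0,\tilde z_j,\tilde z_j'$ at time $N_1$ under $\theta_1$. As in (8), they are $O(M)$, with constants independent of $C_1,C_2,\epsilon$. By (11), $\operatorname{Im}\xi_0=O(1)$.

Now use the idle times $s=Pk$, for $1\le k\le k_1:=N_1/P$. Let $\iota_k=1$ for $k\le k_1/2$ and $\iota_k=-1$ otherwise. Set
$$v_{Pk}=\alpha_0+\sum_{j=1}^d\operatorname{Re}\big[(\alpha_j+\iota_k\beta_j)\lambda_j^{Pk}\big],$$
where
$$\alpha_0=-\frac{\operatorname{Re}\xi_0}{k_1},\qquad\alpha_j=-\frac{2\xi_j}{k_1},\qquad\beta_j=\frac{8(\xi_j-\xi_j')}{\mathrm i\zeta Pk_1^2}.$$
Here $\alpha_0,\alpha_j=O(M/N)$, and $|\beta_j|\le1/(2d)$ for large $C_2$. These inputs are therefore admissible.

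By (6), every non-resonant geometric sum is $O(1)$. Also, $\sum_k\iota_k=0$ and $\sum_kk\iota_k=-k_1^2/4$. The new inputs thus add $k_1\alpha_0+O(1)$ to $\tilde z_0$, and $k_1\alpha_j/2+O(1)$ to $\tilde z_j$. To $\tilde z_j'$ they add
$$\frac12\sum_{k=1}^{k_1}(\alpha_j+\iota_k\beta_j)e^{-\mathrm i\zeta Pk}+O(1)
=\frac{k_1\alpha_j}2+\frac{\mathrm i\zeta Pk_1^2\beta_j}8+O(1+|\alpha_j|\zeta N^2+\zeta^2N^3).$$
The main terms cancel $\operatorname{Re}\xi_0$, $\xi_j$ and $\xi_j'$, and all errors are $O(M^2/N)$. The constants in (2) are uniform near $\theta^\circ$, so (12) follows.

**Step 4: The plants need different early inputs.** Let
$$J=\sum_{s\le H}|\phi_s|r_s$$
be the effort diverted during the first $H$ steps. For $t\le H$, (11) gives $\operatorname{Im}\tilde z_0(t)\ge\bar\phi N/2$ under either plant. Under $\theta_1$, it also gives
$$J>D/4\ \Longrightarrow\ \operatorname{Im}\tilde z_0(t)\ge D/16\quad\text{for }H\le t\le N_1+D/8. \tag{13}$$

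Under $\theta_0$, consider
$$\Psi(t)=(1-g)\operatorname{Im}\tilde z_0(t)-\Lambda^{-1}\sum_j\operatorname{Re}\big[w_j(\tilde z_j(t)-\tilde z_j'(t))\big].$$
Its increment at time $s$ is $\chi_s(r_s-1)$, where $\chi_s=(1-g)|\phi_s|-f_s\operatorname{sgn}\phi_s$. Since $v^*$ makes $\Psi(N)=0$,
$$\Psi(t)=\sum_{s\le t}\chi_sr_s-\sum_{s\in\mathcal J}\chi_s+\sum_{s\le N}\chi_s-\sum_{s\le t}\chi_s.$$
By (9), $-g|\phi_s|\le\chi_s\le2$ always, $\chi_s\ge0$ on $(H,2N]$, and $\chi_s\le-g|\phi_{s_0}|/2$ on $\mathcal J$. For $H\le t\le2N$, we obtain
$$\Psi(t)\ge-gJ+gD/2-2\max\{t-N,0\}.$$
Consequently,
$$J\le D/4\ \Longrightarrow\ \Psi(t)\ge gD/8\quad\text{for }H\le t\le N+gD/16. \tag{14}$$

**Step 5: The plants cannot be distinguished in time.** By (8) and the input bound, every policy has $\mathbb E_{\theta_0}|z_j'(t)|^2\le CH^2$ for $t\le H$. The state matrices $A_0,A_1$ differ only on these coordinates. By the chain rule, the relative entropy between the two laws of the seed and the history up to time $H$ is
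$$\frac1{2\sigma^2}\sum_{t<H}\mathbb E_{\theta_0}|(A_1-A_0)X_t|^2\le C\zeta^2H^3\le CC_2^2C_1^3\epsilon^5.$$
For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $0.1$. Hence
$$\mathbb P_{\theta_0}(J\le D/4)+\mathbb P_{\theta_1}(J>D/4)\ge0.9.$$

One of these events, intersected with (7), has probability at least $0.44$. In the first case, use (14) and $T_{\theta_0}(x_0)\le N$. In the second, use (13), (12) and $M^2/N=o(D)$. In both cases, (10) gives the conclusion. ∎

*Proof of Theorem 1.* Fix the policy. Let $\mathcal O_k$ be the interior of the set of reachable plants satisfying (5) for some $|x_0|\ge k$. It suffices to show that each $\mathcal O_k$ is dense.

Any nonempty open set contains a commensurate plant. For large $N$, it also contains the plant $\theta_i$ attaining the maximum in Proposition 1. Take $N$ so large that $|x_0|\ge k$ and $|x_0|^a+n\le cN^{\underline a_d}$.

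With $N$ and $x_0$ now fixed, the event in Proposition 1 involves finitely many steps. By the relative entropy formula for Gaussian transitions, its probability is continuous in the plant. It therefore exceeds $1/3$ near $\theta_i$.

For $\theta$ near $\theta_i$, the optimal plan for $\theta_i$ ends near the origin, so $T_\theta(x_0)\le T_{\theta_i}(x_0)+n$. Thus (5) holds throughout a neighbourhood of $\theta_i$, and $\theta_i\in\mathcal O_k$. ∎

### B. Estimation Error Bound

We return to the notation of Section III. Until the proof of Theorem 2 is concluded, time is sub-sampled. Unnumbered constants depend only on $\Theta$ and $\sigma$, and $C_0$ is chosen large relative to them.

For a model $\vartheta'=[F',G']\in\mathcal N$, define
$$e_\ell(\vartheta')=\|G'-G\|+\sum_{s=0}^{\ell-1}\|(F'-F)F^s\|.$$
This quantity gives more weight to errors along slowly decaying directions.

**Lemma 1.** We have $e_N\le(1+N/\ell)e_\ell$, and $\|(F')^k-F^k\|\le e_N$ for $k\le N$. The endpoints under $\vartheta$ and $\vartheta'$ of any plan of length $N$ from $x$ differ by at most $Ce_N(|x|+N)$.

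The proof is a telescoping argument, given in the supplementary materials.

Put $\bar N=4R/\mu$, and let $\mathcal E$ be the event
$$\Big|\sum_{s=\tau}^{\tau'-1}F^{\tau'-1-s}\Xi_s\Big|\le\sqrt{KR}\quad\text{for all }0\le\tau<\tau'\le\bar N.$$
A union bound gives $\mathbb P(\mathcal E^{\mathsf c})\le R^Ce^{-cK}$. On $\mathcal E$, we have $|Y_\tau|\le CR$ for $\tau\le\bar N$.

**Proposition 2.** For each dyadic $\ell\le\bar N$, the following holds on $\mathcal E$ outside an event of probability at most $R^Ce^{-cK}$. Suppose epoch $\ell$ is run and ends by time $\bar N$. Suppose also that $\ell=1$, or that its initial estimate satisfies $e_{\ell/2}(\hat\vartheta)\le K^{-2}$. Then its final estimate $\vartheta^+$ satisfies
$$e_\ell(\vartheta^+)\le\frac{K^{-2}}{\alpha_\ell\sqrt\ell}\le K^{-2}. \tag{15}$$

*Proof.* Condition on the history at the start of the epoch. For $\vartheta'\in\mathcal N$, write $\Delta=\vartheta'-\vartheta=[\Delta_F,\Delta_G]$ and $Z_\tau=(Y_\tau,V_\tau)$. With sums over the epoch, put
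$$\mathcal D(\vartheta')=\sum|\Delta Z_\tau|^2,\qquad\mathcal M(\vartheta')=\sum\langle\Xi_\tau,\Delta Z_\tau\rangle.$$
The least squares objective is $\sum|\Xi_\tau|^2+\mathcal D-2\mathcal M$.

Sub-Gaussianity gives $\mathbb E\exp(\lambda\mathcal M-\lambda^2\kappa\sigma^2\mathcal D/2)\le1$. Take $\lambda=\pm1/(2\kappa\sigma^2)$. Outside an event of probability $R^Ce^{-cK}$, we then have $|\mathcal M|\le\mathcal D/4+K/16$ throughout $\mathcal N$. On $\mathcal E$, the net point nearest to $\vartheta$ has $\mathcal D\le C/R$. Comparison with that point yields
$$\mathcal D(\vartheta^+)\le K. \tag{16}$$

Next, let $(x_s,u_s)$ be the true noise-free trajectory from zero under an unsigned burst. During one copy, the regressors have the form $\pm\alpha_\ell(x_s,u_s)+Z_s'$, where $Z_s'$ does not depend on that copy's sign. Fix $\vartheta'$. By the parallelogram law, the copy contributes at least $\alpha_\ell^2\sum_s|\Delta_Fx_s+\Delta_Gu_s|^2$ to $\mathcal D(\vartheta')$ with conditional probability at least $1/2$.

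By Azuma's inequality and a union bound, at least a quarter of the copies do so, for every burst and every $\vartheta'\in\mathcal N$, except with probability $R^Ce^{-cK}$.

Now take $\vartheta'=\vartheta^+$. By (16), each burst satisfies
$$\sum_s|\Delta_Fx_s+\Delta_Gu_s|^2\le4r\varepsilon^2,\qquad\varepsilon=\frac{K^{-7/2}}{\alpha_\ell\sqrt\ell}, \tag{17}$$
where $r=1$ for bursts of the first kind. Those bursts give $\|\Delta_G\|+\|\Delta_FG\|\le C\varepsilon$, and hence $\|\Delta_F\|\le C\varepsilon$.

For a burst of the second kind, Lemma 1 gives $Gu_j=\mu F^jw+\xi_j$ with $|\xi_j|\le CK^{-2}$. Therefore
$$x_s=\mu sF^{s-1}w+\sum_{j<s}F^{s-1-j}\xi_j.$$
Sum (17) over $w$. There is one $s\in(r/2,r]$ such that $|\Delta_Fx_s|\le C\varepsilon$ for every $w$. Since $\|\Delta_FF^s\|$ is nonincreasing in $s$,
$$r\|\Delta_FF^{r-1}\|\le C\varepsilon+CK^{-2}e_\ell(\vartheta^+).$$

The left side bounds the sum of $\|\Delta_FF^s\|$ over $r-1\le s<2r-1$. Summing over at most $K$ dyadic values of $r$ gives
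$$e_\ell(\vartheta^+)\le CK\varepsilon+CK^{-1}e_\ell(\vartheta^+).$$
For large $C_0$, this proves the first inequality in (15). The second holds because $\ell\le\bar N\le h^2$. ∎

### C. Stability Bound

Let $S(x)=\lceil T_\theta(x)/\kappa\rceil$ be the sub-sampled minimum time. By (2),
$$S(x+y)\le S(x)+\lceil|y|/\mu\rceil. \tag{18}$$

Call $\hat\vartheta$ *accurate* for $(x,t,\eta)$ if, for every $N\le S(x)$,

- $\|\hat F^N-F^N\|\le\eta$, and
- the true and predicted endpoints of every plan of length $N$ from $x$ differ by at most $\eta(N+t)$.

Accuracy implies that $\hat N\le S(x)$ and that the true endpoint of $\hat u$ has norm at most $2\eta(\hat N+t)$.

The next lemma is what brings the exponent below $4/5$. If an early input loses time, a comparable loss recurs at every almost-period. Near-optimality of the whole plan limits the sum of these losses.

**Lemma 2.** Suppose $\hat\vartheta$ is accurate and $\hat N>t$. Then the true endpoint $y$ of $u$ satisfies
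$$t+S(y)\le S(x)+1+C\min\{t\eta^{1/(n+1)},\eta\hat N\}.$$

*Proof.* Write $S=S(x)$, and recall that $g^{n+1}=\eta$.

*Case 1:* Suppose $(g/3)^n\hat N<4t$. Completing $\hat u$ and using (18) gives $t+S(y)\le\hat N+\lceil4\eta\hat N/\mu\rceil$. Since $\eta\hat N\le Cgt$, the claim follows.

*Case 2:* Otherwise $\eta\hat N\ge gt$. Put $N=t+S(y)-1$. We must show that $N-S\le Cgt$, so assume $N\ge S$.

The endpoints reachable from $y$ in $N-t$ steps form a compact convex set that misses the origin. Choose $p$ such that $\langle p,\cdot\rangle$ is positive on this set. For $0\le s<N$ and $v\in\mathcal U$, define
$$\phi_s=G^\top(F^\top)^{N-1-s}p,\qquad\gamma_s(v)=\langle\phi_s,v\rangle-\min_{v'\in\mathcal U}\langle\phi_s,v'\rangle\ge0.$$
Put $q=(F^\top)^{N-S}p$ and $\Gamma=\sum_{s<t}\gamma_s(u_s)$.

For a plan $v$ of length $N$ from $x$, the inner product of its endpoint with $p$ is a constant plus $\sum_s\gamma_s(v_s)$. This is positive for $u$ followed by minimizers of the $\gamma_s$. It is zero for a time-optimal plan $u^*$ padded with zeros. For $s\ge S$, we have $\gamma_s(0)\ge|\phi_s|\ge\mu|q|$. Hence
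$$\Gamma>\sum_{s<S}\gamma_s(u_s^*)+\mu(N-S)|q|\ge0. \tag{19}$$

Pad $\hat u$ with zeros to length $S$. Its true endpoint $x_S$ has norm at most $4\eta\hat N$, so
$$\sum_{s<S}\gamma_s(\hat u_s)=\sum_{s<S}\gamma_s(u_s^*)+\langle q,x_S\rangle\le\Gamma+4\eta\hat N|q|. \tag{20}$$

Let $s<t$ and $k=i_*-i$ with $i\in\mathcal I$. Then $S-1-s-i_*\ge0$, and
$$\phi_s-\phi_{s+k}=G^\top\big[(F^{i_*}-F^i)F^{S-1-s-i_*}\big]^\top q.$$
Accuracy and (3) give $\|F^{i_*}-F^i\|\le2g+2\eta\le4g$. Thus $|\gamma_s-\gamma_{s+k}|\le Cg|q|$ on $\mathcal U$.

Each $\gamma_s$ is affine and nonnegative on $\mathcal U$. Using (4), then (20) and (3), we find
$$\Gamma\le Cgt|q|+\frac t{|\mathcal I|}\sum_{s<S}\gamma_s(\hat u_s)\le Cgt|q|+\frac\Gamma2.$$
Therefore $\Gamma\le Cgt|q|$. By (19), $q\ne0$ and $N-S\le Cgt$. ∎

The last lemma treats the terminal feedback. Its proof is an exponential drift argument, given in the supplementary materials.

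**Lemma 3.** Suppose $\hat\vartheta$ is a fixed sub-sampled model of $\Theta$ with $\|\hat F-F\|+\|\hat G-G\|\le\mu/2$. There is $\lambda=\lambda(\Theta,\sigma)>0$ such that, under $V_\tau=\operatorname{sat}(-\hat G^\dagger\hat FY_\tau)$ and from any deterministic $Y_0$,
$$\mathbb Ee^{\lambda|Y_\tau|}\le e^{\lambda(|Y_0|-\mu\tau/8)}+C.$$

*Proof of Theorem 2.* For large $C_0$, the event $\mathcal E$ and the implications in Proposition 2 hold together with probability at least $1-\delta/2$. We first work on this event.

For $\ell>h$ and $\eta=R/(h\sqrt\ell)$, we have
$$\min\{\ell\eta^{1/(n+1)},R\eta\}\le h. \tag{21}$$
Indeed, if $\eta>h/R$, then the choice of $\bar a_n$ gives
$$\ell\eta^{1/(n+1)}=(R/h)^2\eta^{1/(n+1)-2}\le(R/h)^{4-1/(n+1)}=h.$$

We prove by induction that each epoch that is run ends by time $\bar N$, satisfies (15), and increases $\tau+S(Y_\tau)$ by at most $CK^9h$.

Suppose this holds for the earlier epochs. There are at most $K$ of them, and the current scale satisfies $\ell\le2\bar N$. In particular, $\ell\le t_\ell\le CK^9\ell$. Since $R\ge K^{100}$, the current time $\tau$ satisfies
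$$\tau+S(Y_\tau)\le S(x_0)+CK^{10}h\le3R/\mu. \tag{22}$$

*Case 1:* Suppose $\ell\le h$. Then $t_\ell\le CK^9h\le R$, so the epoch ends by $\bar N$. Its final state is within $Ct_\ell+\sqrt{KR}$ of the state reached by following a time-optimal plan, padded with zeros if necessary. The bound on the increase follows from (18).

*Case 2:* Suppose $\ell>h$. By Lemma 1 and (15) at scale $\ell/2$,
$$e_N(\hat\vartheta)\le CK^{-2}\eta(N+\ell)/R.$$
For $N\le S(Y_\tau)$, each of $N$, $\ell$ and $|Y_\tau|$ is at most $CR$. Lemma 1 therefore shows that $\hat\vartheta$ is accurate.

If the epoch is run, then $t_\ell<\hat N\le S(Y_\tau)$, so it ends by $\bar N$. By Lemma 2 and (21), the noise-free plan $u$ increases $\tau+S(Y_\tau)$ by at most $CK^9h$. Probing and noise move its endpoint by at most $C\alpha_\ell t_\ell+\sqrt{KR}\le CK^9h$. Now apply (18).

In both cases, Proposition 2 gives (15). This completes the induction.

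The epoch lengths grow, so the algorithm leaves the loop at some scale $\ell>h$. Its estimate is then accurate, as in Case 2. By (22), the terminal feedback starts at time
$$\tau_*=\tau+\hat N\le S(x_0)+CK^{10}h.$$
Also, $t_\ell\le Ct_{\ell/2}\le CR$. Together with (21), this gives
$$|Y_{\tau_*}|\le4\eta t_\ell+\sqrt{KR}\le CK^9h,\qquad e_1(\hat\vartheta)\le\mu/2.$$

These three bounds define an event of probability at least $1-\delta/2$ that is determined at the stopping time $\tau_*$. Condition on the history at $\tau_*$. On that event, Lemma 3 bounds the conditional expectation of $e^{\lambda|Y_\tau|}$ by $C$ for every $\tau\ge S(x_0)+CK^{10}h$.

Between sampling times, the norm grows by at most $\kappa b$ plus the norms of $\kappa$ fresh disturbances. The same bound therefore holds for $e^{\lambda|X_t|}$, with a larger constant. Markov's inequality gives $|X_t|\le C\ln(1/\delta)$ with conditional probability at least $1-\delta/2$.

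Finally, $\kappa S(x_0)\le T_\theta(x_0)+\kappa$. With $C_0,C_0'$ now fixed, $K^{10}h\le Cr_0^{\bar a_n}\ln^C(r_0/\delta)$. ∎

*Proof of Corollary 1.* The upper bound is Theorem 2 with $\delta=1/3$.

For the lower bound, let $d=\lfloor(n-2)/4\rfloor\ge(n-5)/4$. Append $n-4d-2$ coordinates to the plants of Theorem 1. Give them distinct fixed eigenvalues in $(-1,1)$, unit input gains and zero initial values. The enlarged plants are reachable, and those arising from a small neighbourhood of one reachable rotation lie in a single class $\Theta$.

The appended coordinates stay bounded along every plan, so they add $O(1)$ to the minimum time by (2). A policy for the enlarged plant defines a randomized policy for the original one, by simulating these coordinates. The residual set of Theorem 1 meets the chosen neighbourhood, by Baire's theorem. Hence no exponent below $\underline a_d$ is achievable. ∎

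## V. A Planar Example

If the bound must be uniform over $\Theta$, an excess of order $|x_0|^{1/2}$ is already impossible for fully actuated planar systems. Take standard Gaussian noise, $B=I$, and
$$A_\pm=\rho\begin{bmatrix}1&\pm1/N\\0&1\end{bmatrix},\qquad\rho=1-1/N.$$
Both matrices have norm at most one. Choose $\beta\in[1/2,1]$ such that
$$\sum_{s=1}^N\frac{\rho^{-s}(\beta-s/N)}{\sqrt{1+(\beta-s/N)^2}}=0.$$
This is possible because the sum is negative at $1/2$ and positive at $1$. Define
$$p_\pm=(1,\pm\beta),\qquad\phi_s^\pm=(A_\pm^{-s})^\top p_\pm=\rho^{-s}\big(1,\pm(\beta-s/N)\big),\qquad x_0=\sum_{s=1}^NA_\pm^{-s}\frac{\phi_s^\pm}{|\phi_s^\pm|}.$$
The state $x_0$ is the same for both signs. Its first coordinate has order $N$, its second is zero, and both minimum times are at most $N$.

Let $\gamma_s^\pm=|\phi_s^\pm|+\langle\phi_s^\pm,U_{s-1}\rangle\ge0$. Under either plant, with probability at least $0.99$, for all $t\le2N$,
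$$\langle p_\pm,A_\pm^{-t}X_t\rangle\ge\sum_{s\le t}\gamma_s^\pm+\sum_{s\le N}|\phi_s^\pm|-\sum_{s\le t}|\phi_s^\pm|-C\sqrt N.$$
For $s\le N/4$, every input has $\gamma_s^++\gamma_s^-\ge2(\sqrt{17/16}-1)>0.06$.

Take $H=\lfloor\epsilon N^{2/3}\rfloor$. The second coordinate starts at zero, so the relative entropy up to time $H$ is at most $CH^3/N^2\le C\epsilon^3$. As in Step 5, for small $\epsilon$ one of the plants has $\sum_{s\le H}\gamma_s^\pm\ge0.03H$ with probability at least $0.45$. On that plant, with probability at least $2/5$, we have $|X_t|\ge cN^{2/3}$ for all $t\le N+cN^{2/3}$.

## VI. Conclusion

For reachable non-expansive systems with bounded inputs, Gaussian noise and known class bounds, the optimal exponent of the excess recovery time is $4/5-\Theta(1/n)$. The obstruction is an early decision that depends on a frequency error too small to detect in time. Recurrence of the powers of $A$ limits the cost of that decision, and produces the correction of order $1/n$.

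The constants in our two $1/n$ terms differ, so the exact value of $a_n^*$ remains open. Other questions are the exponent for almost every plant, and whether an efficient policy without prior bounds can achieve the guarantee of Theorem 2.

## Supplementary Materials

*Proof of Lemma 1.* Since $\|F\|\le1$, the summands defining $e_N$ are nonincreasing. This gives the first claim. The second follows from $\|F'\|\le1$ and
$$(F')^k-F^k=\sum_{s<k}(F')^{k-1-s}(F'-F)F^s.$$
Consequently, $\|(F')^kG'-F^kG\|\le(1+\|G\|)e_N$ for $k\le N$. Adding the errors of the free response and of the $N$ bounded inputs proves the third claim. ∎

*Proof of Lemma 3.* At a state $x\ne0$, the input is $-\beta\hat G^\dagger\hat Fx$ for some $\beta$ with $\min\{1,\mu/|x|\}\le\beta\le1$. Since $\hat G\hat G^\dagger=I$,
$$\|F-G\hat G^\dagger\hat F\|\le\|F-\hat F\|+\|\hat G-G\|/\mu\le1/2.$$
The noise-free successor is $y=(1-\beta)Fx+\beta(F-G\hat G^\dagger\hat F)x$. Hence
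$$|y|\le|x|-\tfrac12\min\{|x|,\mu\},$$
and this also holds at $x=0$. For $|x|\ge C$, it follows that
$$\mathbb E|y+\Xi|\le(|y|^2+\mathbb E|\Xi|^2)^{1/2}\le|x|-\mu/4.$$

The centred variable $|y+\Xi|-\mathbb E|y+\Xi|$ has absolute value at most $|\Xi|+\mathbb E|\Xi|$. By Taylor's theorem and sub-Gaussianity, its moment generating function is at most $1+C\lambda^2$ for $0<\lambda\le1$, uniformly in $y$. Fixing $\lambda$ small, and bounding the expectation by a constant when $|x|<C$, we obtain
$$\mathbb E[e^{\lambda|Y_{\tau+1}|}\mid Y_\tau]\le e^{-\lambda\mu/8}e^{\lambda|Y_\tau|}+C.$$
Iterating this inequality proves the lemma. ∎
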